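\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\NE}{\mathsf{N}_E}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\con}{\mathsf{con}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Cof}{\mathrm{Cof}}
\newcommand{\qs}{\mathsf{s}}
\newcommand{\qr}{\mathsf{r}}
\newcommand{\qf}{\mathsf{f}}
\newcommand{\qi}{\mathsf{i}}
\newcommand{\qh}{\mathsf{h}}
\newcommand{\tg}{\mathsf{t}}
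\newcommand{\lm}{{\rhd}}
\newcommand{\ov}{\overline}

\title{Uniform interpolation for finitely axiomatized\\ modal logics is $\Pi^0_4$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calculi of certain forms guarantee that a logic has uniform interpolation, and one may hope that a liberal enough form characterizes the property. We determine how complex any characterization must be. The set of formulas $\phi$ for which the normal modal logic $\K\oplus\phi$ has uniform interpolation (for implications) is $\Pi^0_4$-complete, whereas Craig interpolation is $\Pi^0_2$. Hardness holds already for the extensions of one decidable Sahlqvist logic by a variable-free axiom, all of which have Craig interpolation. Hence no $\Sigma^0_4$ class of effective calculi captures exactly the finitely axiomatized logics with uniform interpolation. The uniform interpolants of such a logic are computable from $\emptyset''$, and for one such logic no weaker oracle suffices. We also give a decidable family of cut-free, terminating, polymodal nested sequent calculi on which uniform interpolation coincides with its bisimulation version for nested sequents and is $\Pi^0_3$-complete.
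\end{abstract}

\section{Introduction}

Uniform interpolation allows one to remove a variable from a formula without losing any consequence in the remaining variables. Much work has gone into finding conditions on a logic, and especially on its proof systems, that make this possible. In this paper we ask what a necessary and sufficient condition would have to look like.

A logic $\LL$ has the Craig interpolation property (CIP) if every theorem $\phi\to\psi$ factors into theorems $\phi\to\theta$ and $\theta\to\psi$, where $\theta$ uses only variables shared by $\phi$ and $\psi$. It has the uniform interpolation property (UIP) if every $\phi$ has, for every variable $p$, a strongest $p$-free consequence $\exists p\,\phi$ built from the other variables of $\phi$. We only consider these implicational versions.

Pitts~\cite{Pitts} derived the UIP of intuitionistic logic from a terminating sequent calculus, and B\'ilkov\'a~\cite{Bilkova} carried the method over to modal logics. Iemhoff~\cite{IemA,IemB} and Akbar Tabatabai and Jalali~\cite{ATJ} isolated forms of terminating calculi that always yield the UIP. Van der Giessen, Jalali, and Kuznets~\cite{GJK} began extending this programme to nested sequents and hypersequents. They introduced a bisimulation version of the UIP for nested sequents, the BNUIP, and raised the task of finding suitable formalisms for further logics with the UIP. See~\cite{GJKsurvey} for a survey. The best possible outcome would be a form of calculus that a logic has if and only if it has the UIP.

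Semantic methods also give many positive results~\cite{Ghilardi,Visser,Kurahashi,Sano} and negative ones~\cite{GZ,KM}. Less is known about the property as a whole. The CIP is undecidable for finitely axiomatized normal modal logics~\cite[Chapter~17]{CZ}, and ten Cate, Kuijer, and Wolter~\cite[Sect.~3]{CKW} observe that the UIP is undecidable too. Whether a given input has a uniform interpolant is decidable for $\mathcal{ALC}$ ontologies~\cite{LW} and undecidable for hybrid logic~\cite{JKW}. We know of no published lower bound for the UIP beyond undecidability. Undecidability is no obstacle to a proof-theoretic characterization, since having a calculus of a given form need not be decidable either.

We find the exact complexity. For finitely axiomatized normal logics with one modality, the UIP is $\Pi^0_4$-complete (Theorem~\ref{thm:main}). Thus none of the quantifier alternations in its definition can be avoided. Having a sound and complete effective calculus that meets a $\Sigma^0_4$ condition is only a $\Sigma^0_4$ property, so no such condition characterizes the UIP (Corollary~\ref{cor:format}). Craig interpolants can be found by exhaustive search, as recalled in~\cite{GJK}. For uniform interpolants in finitely axiomatized logics, the second jump $\emptyset''$ is sufficient and sometimes necessary (Theorem~\ref{thm:single}). Being handed a terminating nested calculus removes just one quantifier: on a decidable family of such calculi, with several modalities, the UIP and the BNUIP coincide and are $\Pi^0_3$-complete (Theorem~\ref{thm:nested}).

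The proofs use logics of partial functions with axioms $\Diamond_u p\to\Box_v p$, which say that the paths $u$ and $v$ end in the same world \emph{if both exist}. Two paths are then forced to meet exactly when one can be rewritten into the other through paths that exist in the model. We show that the UIP holds iff, for any two paths, finitely many rewritings account for all models. We then build systems whose rewriting graph contains infinitely many ladders. A rung can exist in a model only if a certain computation diverges, and the UIP holds iff every ladder has only finitely many such rungs. This is a $\Pi^0_4$ statement.

Several ingredients are borrowed. The coding of machines by word rewriting is Post's~\cite{Post}. Kracht and Wolter use modal logics of Thue systems to prove undecidability results~\cite{Kracht,KW}, and simulating several modalities by one goes back to Thomason (see~\cite{KW}). Bisimulation quantifiers are taken from~\cite{Visser}. Refuting the UIP by a chain of consequences that does not stabilize is familiar from~\cite{GZ,KM}. For a single partial function without further axioms, interpolants are reduced to propositional ones in~\cite{CKW}. What we add is the exact criterion for the UIP and the ladder construction that controls it.

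Section~\ref{sec:prelim} gives the upper bounds and introduces the logics. In Sect.~\ref{sec:thue} we prove the criterion and construct the ladders. Section~\ref{sec:uni} passes to one modality and contains the main theorem. Section~\ref{sec:nested} treats nested sequents, and Sect.~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
\emph{Formulas} over a finite alphabet $A$ of modal indices are given by
\[
\phi ::= \bot\mid\top\mid p\mid\neg p\mid(\phi\land\phi)\mid(\phi\lor\phi)\mid\Box_a\phi\mid\Diamond_a\phi\qquad(a\in A).
\]
General negation and implication are defined by duality, and $\Var(\phi)$ is the set of variables of~$\phi$. For a word $w=a_1\dots a_n$ we abbreviate $\Diamond_{a_1}\dots\Diamond_{a_n}$ by $\Diamond_w$, and likewise for $\Box_w$. We put $d_w:=\Diamond_w\top$. The \emph{position} of a subformula occurrence is the word of indices of the modalities above it, outermost first. The finite, prefix-closed set of all positions in $\phi$ is $\Pos(\phi)$.
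\end{definition}

All logics are normal. In the \emph{unimodal} case $|A|=1$ we omit indices and call the least logic~$\K$. The least logic containing $\LL$ and $\phi$ is $\LL\oplus\phi$. An \emph{$\LL$-model} is a Kripke model on a frame for~$\LL$. We use Sahlqvist's theorem in the following form: if $\LL$ is axiomatized by Sahlqvist formulas, then every $\LL$-consistent set is satisfiable in an $\LL$-model~\cite{BdRV}. Variable-free formulas count as both positive and negative for this purpose. We write $(\M,x)\sim_p(\M',x')$ if $x$ and $x'$ are related by a bisimulation that respects all variables except possibly $p$.

\begin{definition}[Uniform interpolation]
Let $\Var(\theta)\subseteq\Var(\phi)\setminus\{p\}$ and $\vdash_\LL\phi\to\theta$.
\begin{itemize}
\item $\theta$ is a \emph{uniform interpolant} of $\phi$ w.r.t.~$p$ if $\vdash_\LL\phi\to\psi$ implies $\vdash_\LL\theta\to\psi$ for all $p$-free~$\psi$.
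\item $\theta$ is a \emph{bisimulation quantifier} for $\phi$ and $p$ if, whenever $\M,x\models\theta$ in an $\LL$-model, there is a pointed $\LL$-model $(\M',x')\sim_p(\M,x)$ with $\M',x'\models\phi$.
\end{itemize}
$\LL$ has the \emph{UIP} if uniform interpolants exist for all $\phi$ and $p$. An \emph{interpolation function} for $\LL$ assigns one to each pair $(\phi,p)$.
\end{definition}

In a Kripke complete logic, bisimulation quantifiers are uniform interpolants, because $\sim_p$ preserves $p$-free formulas. The dual interpolants are obtained as $\forall p\,\phi=\neg\exists p\,\neg\phi$.

Let $W_n$ be the $n$th computably enumerable (c.e.) set and $W_{n,t}$ its part enumerated in $t$ steps. Completeness refers to many-one reductions. The set $\Fin=\{n\mid W_n\text{ is finite}\}$ is $\Sigma^0_2$-complete, and $\Cof=\{n\mid W_n\text{ is cofinite}\}$ is $\Sigma^0_3$-complete~\cite[Chapter~IV]{Soare}. Hence for each set $P$ in $\Pi^0_3$, respectively $\Pi^0_4$, there is a computable $g$ with
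\begin{equation}\label{eq:normal}
e\in P\iff\forall n\;g(e,n)\in\Fin,\qquad\text{respectively}\qquad e\in P\iff\forall n\;g(e,n)\in\Cof.
\end{equation}

\begin{lemma}[Upper bounds]\label{lem:upper}
For logics given by finitely many axioms, the CIP is $\Pi^0_2$, existence of a uniform interpolant for given $\phi$ and $p$ is $\Sigma^0_3$, and the UIP is $\Pi^0_4$. Every such logic with the UIP has an interpolation function computable from $\emptyset''$. In a uniformly decidable family of logics, existence of a uniform interpolant is $\Sigma^0_2$ and the UIP is $\Pi^0_3$.
\end{lemma}
\begin{proof}
Provability is $\Sigma^0_1$, which gives the bound for the CIP. It also makes ``$\theta$ is a uniform interpolant of $\phi$ w.r.t.~$p$'' a $\Pi^0_2$ relation. So $\emptyset''$ can search for $\theta$, and prefixing $\exists\theta$ and then $\forall\phi,p$ gives $\Sigma^0_3$ and $\Pi^0_4$. If provability is decidable, the relation is $\Pi^0_1$.
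\end{proof}

We now introduce the logics used for the lower bounds.

\begin{definition}[Partial Thue logics]
Let $E$ be a finite set of pairs of words over $A$, and let $C$ be a finite set of variable-free formulas. The \emph{partial Thue logic} $\LL(E,C)$ is axiomatized by $C$ together with
\[
\Diamond_a p\to\Box_a p\quad(a\in A)\qquad\text{and}\qquad\Diamond_u p\to\Box_v p\quad((u,v)\in E).
\]
\end{definition}

These axioms are Sahlqvist. The first group makes each accessibility relation a partial function $x\mapsto x\cdot a$, and we extend this notation to words. The second says that $x\cdot u=x\cdot v$ whenever both sides are defined. Frames with these two properties are called \emph{$E$-frames}. The restriction of an $E$-frame to a nonempty set of worlds is again an $E$-frame. The frames for $\LL(E,C)$ are the $E$-frames in which $C$ is true everywhere. When a formula is evaluated at $x$, an occurrence at position $w$ is evaluated only at $x\cdot w$, and not at all if $x\cdot w$ is undefined.

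\begin{definition}[Shapes]
The undirected \emph{rewriting graph} of $E$ has vertex set $A^*$ and an edge between $yuz$ and $yvz$ for all $(u,v)\in E$ and $y,z\in A^*$. For $D\subseteq A^*$, we write $w\approx_D w'$ if some path from $w$ to $w'$ has all its vertices in $D$. For $D=A^*$ we omit the subscript.

The \emph{shape} of a world $x$ is the set $\{w\mid x\cdot w\text{ is defined}\}$. An \emph{$\LL$-shape} is the shape of a world in a frame for $\LL$. A nonempty prefix-closed set $D$ is \emph{closed} if, whenever $(u,v)\in E$ and $yu,yv\in D$, we have $yuz\in D\Leftrightarrow yvz\in D$ for all $z$.
\end{definition}

\begin{lemma}[Free frames]\label{lem:free}
Let $\LL=\LL(E,C)$.
\begin{enumerate}[(a)]
\item If $D$ is closed, the $\approx_D$-classes form an $E$-frame $F_D$, where $[w]\cdot a=[wa]$ if $wa\in D$ and $[w]\cdot a$ is undefined otherwise.
\item Let $D$ be the shape of a world $x$ in a frame $F$ for $\LL$. Then $D$ is closed, and $w\approx_D w'$ implies $x\cdot w=x\cdot w'$. The map $[w]\mapsto x\cdot w$ is a bounded morphism from $F_D$ to $F$, and $F_D$ is a frame for $\LL$.
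\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $yuz$ and $yvz$ be adjacent words in $D$. By closedness, $yuza\in D$ iff $yvza\in D$, and these two words are again adjacent. So the operations are well defined. If $[w]\cdot u$ and $[w]\cdot v$ are both defined for $(u,v)\in E$, they are the classes of the adjacent words $wu,wv\in D$, hence equal.

(b) If $(u,v)\in E$ and $yu,yv\in D$, then $x\cdot yu=x\cdot yv$. This gives closedness and shows that adjacent words in $D$ lead to the same world. The map commutes with the operations, and $[w]\cdot a$ is defined iff $(x\cdot w)\cdot a$ is. So it is a bounded morphism, and the variable-free formulas in $C$ are true throughout $F_D$.
\end{proof}

The next fact is an instance of the known connection between Horn conditions and Craig interpolation~\cite{MV}.

\begin{corollary}\label{cor:cip}
Every partial Thue logic has the CIP.
\end{corollary}
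\begin{proof}
Suppose that $\phi\to\psi$ has no interpolant. Then $\neg\psi$ is consistent with the consequences of $\phi$ in the shared variables, so these formulas all hold at some $(\M_2,x_2)$. The theory of $x_2$ in the shared variables is consistent with $\phi$, so both hold at some $(\M_1,x_1)$. The worlds $x_1$ and $x_2$ agree on all $d_w$, and hence have the same shape $D$. They also agree on $\Diamond_w q$ for shared $q$. We can therefore pull back to $F_D$ the variables of $\phi$ from $\M_1$ and those of $\psi$ from $\M_2$ without conflict. Then $\phi\land\neg\psi$ holds at $[\eps]$, so $\phi\to\psi$ is not a theorem.
\end{proof}

\section{Uniform interpolation for partial Thue logics}\label{sec:thue}

Throughout this section, $\LL=\LL(E,C)$.

\begin{definition}[Bounds]
A number $m$ is a \emph{bound} for a pair of words $(w,w')$ if, for every $\LL$-shape $D$ with $w\approx_D w'$, some path from $w$ to $w'$ in $D$ uses only words of length at most $m$.
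\end{definition}

We use the formulas
\[
\delta_{w,w'}:=\Diamond_w p\land\Diamond_{w'}\neg p\qquad\text{and}\qquad\con^m_{w,w'}:=\bigvee_\pi\;\bigwedge_{z\in\pi}d_z,
\]
where $\pi$ ranges over the finitely many simple paths from $w$ to $w'$ whose words have length at most~$m$. At a world of shape $D$, we have $w\approx_D w'$ iff $\con^m_{w,w'}$ is true for some $m$. If $m$ is a bound, then this one formula is true iff $w\approx_D w'$.

\begin{lemma}\label{lem:pair}
The formula $\delta_{w,w'}$ has a uniform interpolant w.r.t.~$p$ iff $(w,w')$ has a bound. A bound can be computed from $w$, $w'$, and any such interpolant.
\end{lemma}
\begin{proof}
We drop the subscripts $w,w'$. Lemma~\ref{lem:free}(b) gives two facts. First, $\vdash_\LL\delta\to\neg\con^m$ for every $m$. Second, if $x$ has shape $D$ with $w,w'\in D$ and $w\not\approx_D w'$, then $\delta$ holds in a pointed $\LL$-model that is $\sim_p$-related to $x$. Indeed, take $F_D$, make $p$ true only at $[w]$, and pull back the other variables.

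If $m$ is a bound, these facts show that $d_w\land d_{w'}\land\neg\con^m$ is a bisimulation quantifier for $\delta$ and~$p$.

Conversely, let $\theta$ be a uniform interpolant. By the second fact, the set
\[
\{d_w,\ d_{w'},\ \neg\theta\}\cup\{\neg\con^m\mid m\in\Nat\}
\]
is not satisfiable in an $\LL$-model. It is therefore inconsistent. As $\con^m$ implies $\con^{m+1}$, there is an $m$ with
\begin{equation}\label{eq:bound}
\vdash_\LL d_w\land d_{w'}\land\neg\theta\to\con^m.
\end{equation}
We can find such an $m$ by enumerating proofs. It is a bound. For let $x$ have shape $D$ with $w\approx_D w'$. Then $d_w$, $d_{w'}$, and some $\con^{k}$ hold at $x$. By the first fact and uniformity, $\vdash_\LL\theta\to\neg\con^{k}$. So $\theta$ is false at $x$, and $\con^m$ is true there by~\eqref{eq:bound}.
\end{proof}

\begin{theorem}\label{thm:criterion}
For a partial Thue logic $\LL$, the following are equivalent:
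\begin{enumerate}[(i)]
\item $\LL$ has the UIP;
\item every pair of words has a bound;
\item bisimulation quantifiers exist for all $\phi$ and $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:pair} gives (i)$\Rightarrow$(ii), and completeness gives (iii)$\Rightarrow$(i).

Assume (ii), and let $m$ be a common bound for all pairs from $\Pos(\phi)$. For $X\subseteq\Pos(\phi)$, obtain $\phi_X$ by replacing each occurrence of $p$ with $\top$ if its position is in $X$ and with $\bot$ otherwise, and dually for $\neg p$. In any model on an $E$-frame, $\phi$ and $\phi_X$ agree at a world $x$ of shape $D$ provided that
\begin{equation}\label{eq:match}
x\cdot w\models p\iff w\in X\qquad\text{for all }w\in\Pos(\phi)\cap D.
\end{equation}
Define
\[
\theta:=\bigvee_{X\subseteq\Pos(\phi)}\Bigl(\phi_X\land\bigwedge_{w\in X,\ w'\in\Pos(\phi)\setminus X}\neg\con^m_{w,w'}\Bigr).
\]

Let $x$ be a world of shape $D$ in an $\LL$-model. If $\phi$ holds at $x$, take $X:=\{w\in\Pos(\phi)\cap D\mid x\cdot w\models p\}$. Then \eqref{eq:match} holds. Words connected in $D$ lead to the same world, so the disjunct for $X$ is true at $x$. Hence $\vdash_\LL\phi\to\theta$.

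Now suppose that the disjunct for some $X$ is true at $x$. On $F_D$, pull back all variables other than $p$, and make $p$ true at the classes that meet $X$. Then $[\eps]$ is $\sim_p$-related to $x$ and so satisfies~$\phi_X$. Since $m$ is a bound, no class meets both $X$ and $\Pos(\phi)\setminus X$. Thus \eqref{eq:match} holds for $[\eps]$, and $\phi$ is true there.
\end{proof}

\begin{example}
Let $C=\emptyset$, and let $E$ consist of $(\qs\#,0\qs\#)$, $(\qf\#,0\qf\#)$, $(\qs\#,\qr\#)$, and $(\qr\#,\qf\#)$. The component of $\qs\#$ is a ladder:
\[
\begin{array}{ccccccc}
\qs\# & - & 0\qs\# & - & 00\qs\# & - & \cdots\\
| & & | & & | & &\\
\qr\# & & 0\qr\# & & 00\qr\# & &\\
| & & | & & | & &\\
\qf\# & - & 0\qf\# & - & 00\qf\# & - & \cdots
\end{array}
\]
Take $F_{A^*}$ and delete all $\qr$-arrows except the one leaving $[0^t]$. The shape of $[\eps]$ then contains both rails but only the $t$th rung. Since $t$ is arbitrary, $(\qs\#,\qf\#)$ has no bound, and the UIP fails.
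\end{example}

\subsection{Machine systems}

We will let Turing machines decide which rungs can be used. Theorem~\ref{thm:criterion} concerns all words, so we also have to control the words that do not describe intended computations.

\begin{definition}[Machine systems]
Let $A$ be the disjoint union of a tape alphabet $T$, a barred copy $\ov T$ of it, a set $Q$ of states, and $\{\#\}$. A \emph{configuration} is a word $\ov\alpha q\beta$ or $\ov\alpha q\beta\#$ with $\alpha,\beta\in T^*$ and $q\in Q$. Its \emph{tape} is $\alpha\beta$. An \emph{instruction} is a pair of configurations that end in the same letter from $T\cup\{\#\}$ and have the same length unless this letter is $\#$. A \emph{machine system} is a finite set of instructions.
\end{definition}

The head scans the letter after the state. A move that reads $a$, writes $b$, and changes the state from $q$ to $q'$ is represented by the instructions
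\[
(qac,\ \ov b q'c),\qquad(\ov d qac,\ q'dbc),\qquad\text{or}\qquad(qac,\ q'bc)\qquad\text{for all }c\in T\cup\{\#\},\ d\in T,
\]
according as the head goes right, goes left, or stays. On $\#$, a machine may go left, stay, or create a cell. These moves are represented by $(\ov d q\#,q'd\#)$, $(q\#,q'\#)$, and $(q\#,q'b\#)$.

For a deterministic machine, every configuration has at most one successor. We call it \emph{terminal} if it has none. The undirected graph of the configurations of such a machine has two standard properties.
\begin{enumerate}[(D1)]
\item If a component contains a terminal configuration, then every run in the component ends there. Indeed, the set of configurations whose run ends there is closed under successors and predecessors.
\item Two configurations are joined by at most two simple paths. Indeed, a finite connected subgraph has no more edges than vertices, and hence at most one cycle.
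\end{enumerate}

\begin{lemma}\label{lem:blocks}
Let $E$ be a machine system. Every word connected to a configuration is a configuration. If all pairs of configurations have bounds, then all pairs of words have bounds.
\end{lemma}
\begin{proof}
The first claim is clear from the form of the instructions. For the second, consider $(w,w')$. We may assume $w\approx w'$, and we use induction on the number of occurrences of states in $w$. If there are none, $w$ is isolated and $|w|$ is a bound.

Otherwise write $w=zcy$, where $c$ is the longest configuration around the first state. This decomposition is characterized by three conditions: $c$ is a configuration; $z$ contains no state and does not end in a barred letter; and $c$ ends in $\#$ or $y$ does not begin with a letter from $T\cup\{\#\}$.

Consider an occurrence in $w$ of one side of an instruction. If it contains the first state, it lies inside $c$. Otherwise it lies inside $y$, since the last letter of $c$ is not barred. Rewriting it preserves the three conditions: it does not affect whether $c$ ends in $\#$, and it can change the first letter of $y$ only into a barred letter or a state. Hence $w'$ decomposes as $zc'y'$, and each path from $w$ to $w'$ projects to a path from $c$ to $c'$ and a path from $y$ to $y'$. Let $m_1$ be a bound for $(c,c')$. By induction, there is a bound $m_2$ for $(y,y')$.

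Suppose that a path from $w$ to $w'$ lies in the shape of a world $x$ in a frame for $\LL$. Its first projection lies in the shape of $x\cdot z$, so all its words lead from $x\cdot z$ to one world $x'$. The second projection therefore lies in the shape of $x'$. Replace the two projections by paths in these same shapes with words of length at most $m_1$ and $m_2$. Follow the first to go from $zcy$ to $zc'y$, and then the second to reach $zc'y'$. The words of the new first path still lead from $x\cdot z$ to $x'$, so the whole path lies in the shape of $x$. Thus $|z|+m_1+m_2$ is a bound.
\end{proof}

\subsection{Uniform interpolation for ladder logics}

Let $R\subseteq\Nat^2$ be decidable in linear space when $(n,t)$ is written as $1^n0^t$. Let $B_e$ be the $e$th c.e.\ subset of $\Nat^2$. We use two deterministic machines with disjoint sets of states and a common tape alphabet $T\supseteq\{\lm,0,1,2\}$. For a state $q$ and $\alpha\in T^*$, put $q_\alpha:=\ov\alpha q\#$. Call $\alpha$ \emph{accepted} if it ends with $\lm1^n0^t$ for some $(n,t)\in R$.

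The \emph{checker} never creates cells. It has distinct states $\qs,\qr,\qf$ with the following properties.
\begin{enumerate}[(C1)]
\item No instruction leaves $\qf$. The instruction $(\qr\#,\qf\#)$ is the only one that enters $\qf$ and the only one that leaves $\qr$.
\item For every $\alpha\in T^*$, the run from $\qs_\alpha$ ends in a terminal configuration with tape $\alpha$. This configuration is $\qf_\alpha$ iff $\alpha$ is accepted.
\end{enumerate}
Such a machine first scans leftwards, without changing the tape, to see whether $\alpha$ ends with a word $\lm1^n0^t$. It stops if it finds a wrong symbol or runs out of tape. Otherwise it decides $R$ on additional tracks of these cells, erases the tracks, and returns to $\#$. There it enters $\qr$ if the answer is positive and stops if it is negative.

The \emph{auditor} is a universal machine with a state $\qi$ and a state $\qh$ that no instruction leaves. If $\alpha$ ends with $\lm1^n0^t2^e$, then its run from $\qi_\alpha$ reaches $\qh$ iff $(n,t)\in B_e$. It may create cells, and on these inputs it never goes to the left of the displayed $\lm$.

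\begin{definition}[Ladder logics]
The machine system $E_R$ consists of the instructions of both machines and the two \emph{rail instructions} $(\qs\#,\ov0\qs\#)$ and $(\qf\#,\ov0\qf\#)$. The set $C_e$ consists of
\[
d_{\qr\#}\to d_{\ov{2^e}\,\qi\#},\qquad\quad d_u\to d_v\ \text{ for each instruction $(u,v)$ of the auditor},\qquad\quad\neg d_{\qh}.
\]
A \emph{ladder logic} is either $\LL(E_R,C_e)$, in which case we put $B:=B_e$, or $\LL(E_R,\emptyset)$, in which case we put $B:=\emptyset$. Its $n$th \emph{test pair} is $(\qs_{\lm1^n},\qf_{\lm1^n})$, and
\[
Y_n:=\{t\mid(n,t)\in R\setminus B\}.
\]
\end{definition}

No edge of the rewriting graph joins configurations of different machines. The checker supplies the rungs, and $C_e$ forces a model containing a rung to contain the corresponding run of the auditor.

\begin{lemma}\label{lem:lower}
In a ladder logic, every bound for the $n$th test pair exceeds every element of $Y_n$.
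\end{lemma}
\begin{proof}
Let $t\in Y_n$ and $\beta:=\lm1^n0^t$. Call a word \emph{live} if no word connected to it contains $\qh$. Prefixes of live words are live, and so are all configurations of the checker. Restrict $F_{A^*}$ to the classes of live words, and delete all $\qr$-arrows except the one leaving $[\ov\beta]$. This class is a singleton, because $\ov\beta$ contains no state. The result is an $E_R$-frame $F$. In $F$, if $z$ does not contain $\qr$, then $[w]\cdot z$ is defined iff $wz$ is live.

If the logic is $\LL(E_R,C_e)$, we must check $C_e$ in $F$. No $\qh$-arrow is present. For an instruction $(u,v)$ of the auditor, neither side contains $\qr$, and $wu$ is live iff $wv$ is. So $d_u\to d_v$ holds everywhere. Finally, $d_{\qr\#}$ can hold only at $[\ov\beta]$. Since $(n,t)\notin B_e$, the run from $\qi_{\beta2^e}$ does not reach $\qh$. Configurations with state $\qh$ are terminal, so $\qi_{\beta2^e}$ is live by (D1). Hence $d_{\ov{2^e}\,\qi\#}$ holds at $[\ov\beta]$.

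Let $D$ be the shape of $[\eps]$ in $F$. It contains all configurations of the checker whose state is not~$\qr$, and it contains $\qr_\gamma$ iff $\gamma=\beta$. By (C1) and (C2), the run from $\qs_\beta$ ends in $\qf_\beta$ and visits the state $\qr$ only in $\qr_\beta$. Together with the rails, this run connects the test pair in $D$. By (C1), every path connecting the test pair passes through some $\qr_\gamma$. In $D$ this must be $\qr_\beta$, whose length exceeds~$t$.
\end{proof}

\begin{lemma}\label{lem:ladderupper}
In a ladder logic, if $Y_n$ is finite, then the $n$th test pair has a bound. If all $Y_n$ are finite, then every pair of configurations has a bound.
\end{lemma}
\begin{proof}
We first show:
\begin{equation}\label{eq:broken}
\text{if $\beta$ ends with $\lm1^n0^t$ and $(n,t)\in B$, then no $\LL$-shape contains $\qr_\beta$.}
\end{equation}
Here the logic must be $\LL(E_R,C_e)$. Suppose that $\qr_\beta$ is in an $\LL$-shape $D$. The first formula of $C_e$ gives $\qi_{\beta2^e}\in D$. If $yuz\in D$ for an instruction $(u,v)$ of the auditor, then $yv\in D$ by $d_u\to d_v$, and $yvz\in D$ by closedness. So the whole run from $\qi_{\beta2^e}$ lies in $D$. It reaches $\qh$, contrary to $\neg d_\qh$.

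Now let $c\approx c'$ be configurations. If they belong to the auditor, they have a bound by (D2). Suppose they belong to the checker. Call the components formed by the checker's own instructions, without the rails, \emph{pieces}. All words in a piece have the same length. By (D1), (C1), and (C2), a piece containing $\qs_\beta$ or $\qf_\beta$ has a unique terminal configuration, whose tape is $\beta$. Hence it contains no $\qs_\gamma$ or $\qf_\gamma$ with $\gamma\ne\beta$, and it contains both $\qs_\beta$ and $\qf_\beta$ iff $\beta$ is accepted. The only edges between different pieces join $\qs_\beta$ to $\qs_{\beta0}$ or $\qf_\beta$ to $\qf_{\beta0}$.

If the piece of $c$ contains no $\qs_\beta$ or $\qf_\beta$, it is a whole component, and $|c|$ is a bound. Otherwise, let $\alpha$ be this $\beta$ with its final zeros removed. Define \emph{level $t$} as the union of the pieces of $\qs_{\alpha0^t}$ and $\qf_{\alpha0^t}$. The levels are disjoint, and their union contains $c$ and is closed under adjacency. Consecutive levels are joined by exactly two edges, one on each rail, and there are no other edges between levels.

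Choose $k$ at least as large as the levels of $c$ and $c'$. If $\alpha$ ends with $\lm1^n$, choose it also at least as large as all elements of $Y_n$. This is the only use of finiteness, and for the $n$th test pair it involves only $Y_n$. We claim that a simple path from $c$ to $c'$ inside an $\LL$-shape never rises above level $k$. Then $|\alpha|+k+2$ is a bound.

Suppose that the path does rise higher. It goes from level $k$ to level $k+1$ on one rail and returns on the other. So, possibly after reversal, it has a segment from $\qs_{\alpha0^{k+1}}$ to $\qf_{\alpha0^{k+1}}$ that stays above level $k$. By (C1), the first vertex of this segment with state $\qf$ is some $\qf_{\alpha0^t}$ with $t>k$, and it is preceded by $\qr_{\alpha0^t}$. Up to that vertex, the segment changes pieces only along the $\qs$-rail. Hence $\qf_{\alpha0^t}$ lies in the piece of $\qs_{\alpha0^t}$, so $\alpha0^t$ is accepted. Since $\alpha$ does not end in $0$, it ends with $\lm1^n$ for an $n$ with $(n,t)\in R$. As $t>k$, we have $t\notin Y_n$, and so $(n,t)\in B$. But $\qr_{\alpha0^t}$ is in the shape, contradicting~\eqref{eq:broken}.
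\end{proof}

\begin{theorem}\label{thm:ladder}
In a ladder logic, the $n$th test pair has a bound iff $Y_n$ is finite. The logic has the UIP iff $Y_n$ is finite for every $n$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:blocks}, \ref{lem:lower}, and~\ref{lem:ladderupper} with Theorem~\ref{thm:criterion}.
\end{proof}

\section{Uniform interpolation for unimodal logics}\label{sec:uni}

We need a simulation that both preserves and reflects the UIP. Let $\LL=\LL(E,C)$ be a ladder logic over $A=\{a_0,\dots,a_{k-1}\}$. The two words of each pair in $E$ have the same last letter. We can therefore record the index of an arrow in its target, using variable-free formulas.

Extend $A$ to $A^+$ by new letters $\tg_0,\dots,\tg_k$, called \emph{tags}. Define unimodal formulas
\[
\kappa_{\tg_j}:=\Diamond^j\top\land\Box^{j+1}\bot\quad(j\le k),\qquad
\kappa_{a_i}:=\Diamond\kappa_{\tg_k}\land\Diamond\kappa_{\tg_i}\land\bigwedge_{j<k,\ j\ne i}\neg\Diamond\kappa_{\tg_j}\quad(i<k).
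\]
Each $\kappa_{a_i}$ implies $\Diamond^{k+1}\top$, so the formulas $\kappa_b$ for $b\in A^+$ are pairwise incompatible in $\K$. We translate between formulas over $A^+$ and unimodal formulas by
\[
(\Diamond_b\phi)^\circ:=\Diamond(\kappa_b\land\phi^\circ)\qquad\text{and}\qquad(\Diamond\phi)^\sharp:=\bigvee_{b\in A^+}\Diamond_b\phi^\sharp.
\]
Boxes are treated dually, and both translations fix variables and commute with the Boolean connectives.

\begin{definition}
The unimodal logic $\LL^\circ$ is axiomatized by $\bigvee_{b\in A^+}\kappa_b$ and the $\circ$-translations of the axioms of $\LL(E,C)$, taken over the alphabet $A^+$. The logic $\LL^+$ is the partial Thue logic $\LL(E,C^+)$ over $A^+$, where
\[
C^+:=C\cup\Bigl\{\bigvee\nolimits_{b\in A^+}\kappa_b^\sharp\Bigr\}\cup\{\Box_b\kappa_b^\sharp\mid b\in A^+\}.
\]
\end{definition}

Both logics are given by finitely many Sahlqvist axioms.

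\begin{lemma}\label{lem:translate}
The two translations preserve theorems of $\LL^+$ and $\LL^\circ$ and are mutually inverse up to provable equivalence. Hence they carry Craig interpolants to Craig interpolants and uniform interpolants to uniform interpolants. If $C=\emptyset$, then $\LL^\circ$ is decidable.
\end{lemma}
\begin{proof}
In a frame for $\LL^\circ$, let $x\cdot b$ be the unique successor of $x$ satisfying $\kappa_b$, if there is one. Since every world satisfies some $\kappa_b$, the accessibility relation is the union of these partial functions. Conversely, in a frame for $\LL^+$, take this union as the accessibility relation. By the axioms $\Box_b\kappa_b^\sharp$ and incompatibility, $y=x\cdot b$ iff $y$ is a successor of $x$ satisfying $\kappa_b$. In either case both translations preserve truth at every world under every valuation. So the two constructions are inverse bijections between the frames for the two logics. The first claim follows by completeness. The second follows because the translations preserve variables.

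Let $C=\emptyset$, and let a formula of modal depth $d$ be false at $x$ in an $\LL^\circ$-model. Keep the worlds within distance $d$ of $x$, and close this set under the operations $y\mapsto y\cdot\tg_j$. All remaining worlds are within distance $d+k+1$ of $x$, and each has at most $|A^+|$ successors. A remaining world that satisfied some $\kappa_{\tg_j}$ keeps its whole generated subframe. Any other remaining world keeps all its tag successors, including its $\tg_k$-successor, and so still satisfies no $\kappa_{\tg_j}$. Thus all $\kappa_b$ keep their truth values. Since restrictions of $E$-frames are $E$-frames, we obtain a countermodel of computably bounded size on a frame for $\LL^\circ$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Pairs of words over $A$ have the same bounds in $\LL$ and in $\LL^+$. Moreover, $\LL$ has the UIP iff $\LL^\circ$ has the UIP.
\end{lemma}
\begin{proof}
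Rewriting does not lead out of $A^*$. So for the first claim it suffices to show that the $\LL$-shapes are exactly the sets $D\cap A^*$ for $\LL^+$-shapes $D$. Forgetting the tag arrows turns a frame for $\LL^+$ into a frame for $\LL$, which gives one inclusion.

For the other, let $F$ be a frame for $\LL$. Take the worlds $(F\times A)\sqcup\{0,\dots,k\}$ with only the following arrows:
\[
(x,a)\cdot b=(x\cdot b,\,b),\qquad(x,a_i)\cdot\tg_i=i,\qquad(x,a_i)\cdot\tg_k=k,\qquad(j+1)\cdot\tg_j=j,
\]
where $b\in A$, $x\cdot b$ is defined, and $j<k$. In the union of these relations, $j$ satisfies $\kappa_{\tg_j}$. Each $(x,a_i)$ sees $k$ and so satisfies no $\kappa_{\tg_j}$. It follows that $(x,a_i)$ satisfies $\kappa_{a_i}$. Hence the formulas added to $C$ in $C^+$ hold everywhere. This is an $E$-frame, because the two words of each pair in $E$ end in the same letter. The formulas in $C$ hold at $(x,a)$ since they hold at $x$. They hold at each $j$ since they are true at any world without outgoing $A$-arrows. Finally, the words over $A$ in the shape of $(x,a)$ are exactly those in the shape of $x$.

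By Theorem~\ref{thm:criterion} and Lemma~\ref{lem:translate}, it remains to show that if all pairs over $A$ have bounds in $\LL^+$, then so do all pairs over $A^+$. In a word from an $\LL^+$-shape $D$, no letter from $A$ follows a tag. So the word is $wy$ with $w\in A^*$ and $y$ a word of tags. A path in $D$ from $wy$ rewrites only the first part and ends in some $w'y$, with $w\approx_D w'$. Conversely, appending $y$ to any path from $w$ to $w'$ in $D$ gives a path in $D$, by Lemma~\ref{lem:free}(b). Thus a bound for $(w,w')$, increased by $|y|$, is a bound for $(wy,w'y)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
The set of unimodal formulas $\phi$ such that $\K\oplus\phi$ has the UIP is $\Pi^0_4$-complete. Moreover, there is a decidable, finitely axiomatized unimodal Sahlqvist logic $\LL_0$ such that $\LL_0\oplus\chi$ has the CIP for every variable-free $\chi$, while the set of variable-free $\chi$ for which it has the UIP is $\Pi^0_4$-complete.
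\end{theorem}
\begin{proof}
Both sets are $\Pi^0_4$ by Lemma~\ref{lem:upper}, so it suffices to prove the second statement. Take $R:=\Nat^2$ and $\LL_0:=\LL(E_R,\emptyset)^\circ$. By Corollary~\ref{cor:cip} and Lemma~\ref{lem:translate}, $\LL_0$ is decidable and has the CIP. Variable-free axioms preserve the CIP~\cite{Rautenberg}: if $\LL_0\oplus\chi$ proves $\phi\to\psi$, then $\LL_0$ proves $\phi\land\bigwedge_{i\le m}\Box^i\chi\to\psi$ for some $m$, and an interpolant of this implication will do.

Let $P$ be $\Pi^0_4$, with $g$ as in~\eqref{eq:normal}. From $e$, compute an index $e'$ with
\[
B_{e'}=\{(n,t)\mid t\in W_{g(e,n)}\},
\]
and put $\chi_e:=(\bigwedge C_{e'})^\circ$. Then $\LL_0\oplus\chi_e=\LL(E_R,C_{e'})^\circ$. In the ladder logic $\LL(E_R,C_{e'})$, the set $Y_n$ is the complement of $W_{g(e,n)}$. By Lemma~\ref{lem:transfer} and Theorem~\ref{thm:ladder},
\[
\LL_0\oplus\chi_e\text{ has the UIP}\iff\forall n\;g(e,n)\in\Cof\iff e\in P.\qedhere
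\]
\end{proof}

To draw the consequence for proof theory, fix any coding of calculi by numbers that is \emph{effective}: the set of unimodal formulas derivable in a calculus is c.e., uniformly in its code. The calculi may operate on sequents, hypersequents, nested or labelled sequents, or any other finite objects. A calculus is \emph{for} $\LL$ if the formulas it derives are exactly the theorems of $\LL$.

\begin{corollary}\label{cor:format}
There is no $\Sigma^0_4$ class $\mathfrak F$ of effectively coded calculi such that a finitely axiomatized unimodal logic has the UIP iff $\mathfrak F$ contains a calculus for it. If having a calculus in a $\Sigma^0_4$ class $\mathfrak F$ implies the UIP, then some $\LL_0\oplus\chi$ with $\chi$ variable-free has the UIP but no calculus in $\mathfrak F$.
\end{corollary}
\begin{proof}
Equality of c.e.\ sets is $\Pi^0_2$, so having a calculus in $\mathfrak F$ is a $\Sigma^0_4$ property of the axioms. A $\Pi^0_4$-complete set is not $\Sigma^0_4$.
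\end{proof}

The class $\mathfrak F$ may be specified by any decidable restriction on the form of the rules. One may also require admissibility of cut and termination of a computable, finitely branching proof search, both of which are $\Pi^0_2$. The corollary does not concern any particular method of extracting interpolants. It applies even if the implication from $\mathfrak F$ to the UIP has only a nonconstructive proof.

The bounds of Lemma~\ref{lem:upper} for individual interpolants are also attained.

\begin{theorem}\label{thm:single}
There are finitely axiomatized unimodal Sahlqvist logics $\LL_1$ and $\LL_2$ such that:
\begin{enumerate}[(a)]
\item the set of pairs $(\phi,p)$ that have a uniform interpolant in $\LL_1$ is $\Sigma^0_3$-complete;
\item $\LL_2$ has the UIP, and every interpolation function for $\LL_2$ computes $\emptyset''$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both logics have the form $\LL(E_R,C_e)^\circ$ with $R=\Nat^2$. Let $\delta_n$ be $\delta_{w,w'}$ for the $n$th test pair $(w,w')$.

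(a) Take $B_e=\{(n,t)\mid t\in W_n\}$. By Lemmas~\ref{lem:translate}, \ref{lem:pair}, and~\ref{lem:transfer} and Theorem~\ref{thm:ladder}, $\delta_n^\circ$ has a uniform interpolant iff $Y_n$ is finite, i.e., iff $n\in\Cof$.

(b) Take the c.e.\ set
\[
B_e=\{(n,t)\mid W_{n,t}\ne W_n,\ \text{ or }\ t>0\text{ and }W_{n,t-1}=W_{n,t}\}.
\]
If $W_n$ is infinite, then $Y_n$ is empty. Otherwise its only element is the least $t$ with $W_{n,t}=W_n$. So the logic has the UIP. By Lemmas~\ref{lem:translate}, \ref{lem:pair}, and~\ref{lem:transfer}, any interpolation function computes a function $b$ such that $b(n)$ is a bound for the $n$th test pair. By Lemma~\ref{lem:lower},
\begin{equation}\label{eq:fin}
n\in\Fin\iff W_n=W_{n,b(n)}.
\end{equation}
Given $j$, compute an $n$ such that $W_n=\{0\}$ if $j\in\emptyset'$ and $W_n=\emptyset$ otherwise. Then $j\in\emptyset'$ iff $0\in W_{n,b(n)}$, so $b$ computes $\emptyset'$. Using $b$ and $\emptyset'$, we can decide the right-hand side of~\eqref{eq:fin} for any~$n$. Hence $b$ computes $\Fin$, and with it $\emptyset''$.
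\end{proof}

In particular, an oracle for provability in $\LL_2$ is not enough to find its uniform interpolants.

\section{Uniform interpolation for nested sequents}\label{sec:nested}

We return to the setting of~\cite{GJK}, where a terminating nested calculus is given in advance. Let $E$ be a machine system. We use Br\"unnler's nested sequents~\cite{Brunnler}, with indexed brackets as in~\cite{TIG}.

\begin{definition}[Nested sequents]
A \emph{nested sequent} has the form
\[
\Gamma=\phi_1,\dots,\phi_n,[\Gamma_1]_{a_1},\dots,[\Gamma_m]_{a_m},
\]
where the formulas form a set, the $\Gamma_j$ are nested sequents, and the letters $a_j$ are distinct. Its \emph{formula interpretation} is $\iota(\Gamma):=\bigvee_i\phi_i\lor\bigvee_j\Box_{a_j}\iota(\Gamma_j)$. Because the modalities are functional, the comma merges brackets with the same index: $[\Delta]_a,[\Theta]_a$ stands for $[\Delta,\Theta]_a$. We write $[\Delta]_{aw}$ for $[[\Delta]_w]_a$.

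The \emph{label} of a node is the word of indices leading to it, and $\sigma:\phi\in\Gamma$ means that $\phi$ occurs at the node with label $\sigma$. A world $x$ \emph{interprets} $\Gamma$ if all labels of $\Gamma$ are in its shape. It \emph{refutes} $\Gamma$ if, in addition, $x\cdot\sigma\not\models\phi$ for all $\sigma:\phi\in\Gamma$.
\end{definition}

In a model on an $E$-frame, $x$ refutes $\Gamma$ iff $\iota(\Gamma)$ is false at $x$. The calculus $\NE$ is shown in Fig.~\ref{fig:rules}, where $\Gamma\{\ \}$ indicates an arbitrary node. In the rule $\mathsf{copy}$, the sequents $\Delta$ and $\Theta$ are the entire subsequents at the ends of $u$ and $v$. Thus, read upwards at a node $\sigma$ for which $\sigma u$ and $\sigma v$ are labels, it adds a label $\sigma v\tau$ for each label $\sigma u\tau$, and a formula $\sigma v\tau:\phi$ for each $\sigma u\tau:\phi$.

\begin{figure}[ht]
\begin{gather*}
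\mathsf{id}\ \frac{}{\Gamma\{p,\neg p\}}\qquad
\mathsf{id}_\top\ \frac{}{\Gamma\{\top\}}\qquad
{\lor}\ \frac{\Gamma\{\phi\lor\psi,\phi,\psi\}}{\Gamma\{\phi\lor\psi\}}\qquad
{\land}\ \frac{\Gamma\{\phi\land\psi,\phi\}\quad\Gamma\{\phi\land\psi,\psi\}}{\Gamma\{\phi\land\psi\}}\\[1.5ex]
\Box\ \frac{\Gamma\{\Box_a\phi,[\phi]_a\}}{\Gamma\{\Box_a\phi\}}\qquad
\mathsf k\ \frac{\Gamma\{\Diamond_a\phi,[\Delta,\phi]_a\}}{\Gamma\{\Diamond_a\phi,[\Delta]_a\}}\qquad
\mathsf{copy}\ \frac{\Gamma\{[\Delta]_u,[\Theta,\Delta]_v\}}{\Gamma\{[\Delta]_u,[\Theta]_v\}}
\end{gather*}
\caption{The calculus $\NE$. There is one rule $\mathsf{copy}$ for each $(u,v)$ with $(u,v)\in E$ or $(v,u)\in E$. A rule is applied only if each premise differs from the conclusion.}
\label{fig:rules}
\end{figure}

\begin{theorem}\label{thm:calculus}
For every machine system $E$, backward proof search in $\NE$ terminates, whatever the order of the rules. A nested sequent $\Gamma$ is derivable iff $\iota(\Gamma)\in\LL(E,\emptyset)$. This logic is $\mathrm{coNP}$-complete.
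\end{theorem}
\begin{proof}
Rewriting preserves the number of occurrences of $\#$ in a word and the length of its longest $\#$-free suffix. Hence
\begin{equation}\label{eq:acyclic}
w\approx wz\quad\text{implies}\quad z=\eps.
\end{equation}
Start a proof search from $\Gamma$. Every sequent that arises has two properties: each label is $\approx$-related to a position in $\iota(\Gamma)$; and for each of its formulas $\sigma:\phi$, the formula $\phi$ occurs in $\iota(\Gamma)$ at a position $\approx$-related to $\sigma$. Indeed, $\Gamma$ has these properties, the logical rules preserve them because $\approx$ is a congruence, and $\mathsf{copy}$ preserves them because $\sigma u\tau\approx\sigma v\tau$. The prefixes of a label are labels, and by~\eqref{eq:acyclic} no two of them are $\approx$-related. So every label has length less than $|\Pos(\iota(\Gamma))|$, and only finitely many sequents can arise. Premises properly extend their conclusions, so the search terminates.

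For soundness, no world refutes an axiom, and a world of an $E$-frame that refutes the conclusion of a rule refutes one of its premises.

For completeness, let $\Gamma$ be underivable. The search reaches a sequent $\Gamma'$ extending $\Gamma$ that is not an axiom and to which no rule applies. Since $\mathsf{copy}$ does not apply, the set $D$ of labels of $\Gamma'$ is closed, and $\approx_D$-related labels carry the same formulas. On the $E$-frame $F_D$, make each variable $p$ true at $[\sigma]$ iff $\sigma:\neg p\in\Gamma'$. We show by induction on $\phi$ that $\sigma:\phi\in\Gamma'$ implies $[\sigma]\not\models\phi$. For literals and constants, this holds since $\Gamma'$ is not an axiom. The Boolean cases follow since their rules do not apply. If $\phi=\Box_a\psi$, then $\sigma a:\psi\in\Gamma'$. If $\phi=\Diamond_a\psi$, then either $\sigma a\notin D$ or $\sigma a:\psi\in\Gamma'$. In each case $\phi$ is false at $[\sigma]$. Thus $[\eps]$ refutes $\Gamma$.

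Finally, if $\phi$ holds at $x$, it still holds after restricting the model to the worlds $x\cdot w$ with $w\in\Pos(\phi)$. So satisfiable formulas have models of linear size, and the logic is in $\mathrm{coNP}$. It is consistent, and hence $\mathrm{coNP}$-hard.
\end{proof}

In our frames, a multiworld interpretation in the sense of~\cite{GJK} is determined by its value at the root. The BNUIP of~\cite{GJK}, taken w.r.t.\ all models on $E$-frames, therefore reads as follows.

\begin{definition}[BNUIP]
A \emph{multiformula} is built by conjunction and disjunction from labelled formulas $\sigma:\phi$, where $\sigma:\phi$ is true at $x$ if $x\cdot\sigma\models\phi$. The calculus $\NE$ has the \emph{BNUIP} if for all $\Gamma$ and $p$ there is a multiformula $\mho$, with labels from $\Gamma$ and variables from $\Var(\iota(\Gamma))\setminus\{p\}$, such that the following hold for every $(\M,x)$ interpreting $\Gamma$:
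\begin{itemize}
\item if $\mho$ is true at $x$, then $x$ does not refute $\Gamma$;
\item if $\mho$ is false at $x$, then some $(\M',x')\sim_p(\M,x)$ refutes $\Gamma$.
\end{itemize}
\end{definition}

By functionality, the bisimulation in the second clause relates $x\cdot\sigma$ to $x'\cdot\sigma$ for every label $\sigma$, as required in~\cite{GJK}.

\begin{theorem}\label{thm:nested}
For a machine system $E$, the calculus $\NE$ has the BNUIP iff $\LL(E,\emptyset)$ has the UIP. The set of machine systems for which this holds is $\Pi^0_3$-complete. Moreover, for one machine system $E$, the set of pairs $(\phi,p)$ that have a uniform interpolant in $\LL(E,\emptyset)$ is $\Sigma^0_2$-complete.
\end{theorem}
\begin{proof}
Assume the UIP. By Theorem~\ref{thm:criterion}, there is a bisimulation quantifier $\theta$ for $\neg\iota(\Gamma)$ and $p$. Then $\mho:=(\eps:\neg\theta)$ satisfies both clauses. Conversely, a multiformula for the sequent $\neg\phi$ has only the label $\eps$ and so is equivalent to some $\eps:\xi$. The two clauses say that $\neg\xi$ is a bisimulation quantifier for $\phi$ and $p$.

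The logics $\LL(E,\emptyset)$ are uniformly decidable by Theorem~\ref{thm:calculus}, so Lemma~\ref{lem:upper} gives the upper bounds. Let $P$ be $\Pi^0_3$, with $g$ as in~\eqref{eq:normal}. From $e$, construct a Turing machine that, on input $1^n$, enumerates $W_{g(e,n)}$ without repetitions. Let $(n,t)\in R$ iff this machine completes an output at step $t$. Simulating $t$ steps takes space $O(n+t+1)$, so a checker for $R$, and hence $E_R$, can be computed from $e$. In $\LL(E_R,\emptyset)$, the set $Y_n$ is finite iff $W_{g(e,n)}$ is finite. By Theorem~\ref{thm:ladder}, this logic has the UIP iff $e\in P$.

For the last claim, use $W_n$ in place of $W_{g(e,n)}$. By Lemma~\ref{lem:pair} and Theorem~\ref{thm:ladder}, the formula $\delta_{w,w'}$ for the $n$th test pair has a uniform interpolant iff $n\in\Fin$.
\end{proof}

So even among these terminating calculi, whose logics are all $\mathrm{coNP}$-complete and have the CIP, no $\Sigma^0_3$ condition on the rules is equivalent to the BNUIP.

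\section{Conclusion}\label{sec:concl}

Uniform interpolation is $\Pi^0_4$-complete for finitely axiomatized normal modal logics and $\Pi^0_3$-complete for the terminating calculi $\NE$. In both cases the property is as complex as its definition allows. Conditions on effective calculi of the kinds listed after Corollary~\ref{cor:format} can be sufficient for the UIP, but they can be necessary as well only on restricted classes of logics.

It remains to find out which restrictions lower the complexity. Our logics are not transitive and depend on variable-free formulas, so the proof does not apply to extensions of $\mathsf{K4}$ or of $\mathsf{D}$. We do not know the exact complexity of the UIP in either class. Nor does our argument cover uniform deductive interpolation, which is defined via global consequence.

\end{document}
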